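# Deterministic Online Clustering with Experts: A Threshold at k log k Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanska and Monteleoni combine clustering experts by a deterministic rule, but each of their experts reveals which of its centers is closest to the next point. They asked how to aggregate the centers without this information. We give algorithms that do so, and nearly matching lower bounds on the number of centers required.

A deterministic learner announces $m$ centers before each point of a bounded stream in arbitrary dimension, and is compared with the optimal $k$-means cost. As $m/k$ grows, the best approximation factor falls to 2. It then stays at 2 until $m$ reaches $k\log k$, up to a power of $\log\log k$, and afterwards it falls to 1. For every fixed $\varepsilon$, a polynomial-time algorithm attains factor $1+\varepsilon$ on every interval of the stream, with $O(k\varepsilon^{-2}\log(2k/\varepsilon))$ centers and additive loss $O_\varepsilon(k\log^2T)$. The factor $\varepsilon^{-2}$ is also necessary.

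## 1 Introduction

An online clustering algorithm maintains centers that should be close to points it has not yet seen. Often the centers are public and the data can react to them. One then wants a guarantee that holds on every stream and does not depend on hidden random choices.

Dasgupta [9] proposed charging the algorithm the squared distance from each new point to its current centers, and comparing the total with the optimal $k$-means cost. Choromanska and Monteleoni [6] approached this problem through prediction with expert advice. Their experts are batch clustering algorithms run on a sliding window of length $W$. With $n$ experts that are $b$-approximate, they obtain factor $bW$ and additive loss $2\log n$.

In their model the experts see the current point and pass on only the center nearest to it, so the learner can simply average. Their concluding section proposes aggregating all centers of all experts instead. The difficulty is that the loss is not convex in the set of centers: a mixture of clusterings has no average that is good for every possible next point. We ask how many additional centers make up for this.

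### 1.1 The k-means objective with additional centers

For a finite set $C\subset\mathbb R^d$, write
$$\delta(x,C)=\min_{c\in C}\|x-c\|^2,\qquad \delta(x,\emptyset)=\infty .$$
For a stream $x_1,x_2,\dots$ and an interval $I$ of times, the optimal $k$-means cost is
$$OPT_I=\min_{|C|\le k}\sum_{t\in I}\delta(x_t,C).$$
As with $(a,b)$-approximate batch algorithms, the learner may use more than $k$ centers.

Our contribution is a nearly complete description of what these centers buy. A linear number, $O(k/\varepsilon)$, gives factor $2+\varepsilon$. Every fixed factor below 2 requires $k(\log k)^{1-o(1)}$ centers, even with unlimited computation. With $O_\varepsilon(k\log k)$ centers, factor $1+\varepsilon$ is attainable in polynomial time. Thus factors 1.99 and 1.01 need almost the same number of centers, as a function of $k$.

The upper bounds come from one aggregation algorithm, which accepts arbitrary experts and receives no information about the next point. Its number of centers does not depend on the dimension, the stream length, or the number of experts.

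### 1.2 Related work

Cohen-Addad, Guedj, Kanade and Rom [8] obtain expected regret $\tilde O(\sqrt T)$ with exactly $k$ centers, using a randomized algorithm whose time is exponential in $k$ and $d$. They also show that following the leader has linear regret. Gogate, Lu, Woodruff and Zhou [11] remove $d$ from the exponent by a random projection, at the price of an approximation, for streams independent of the projection. Bhattacharjee, Imola, Moshkovitz and Dasgupta [4] allow unbounded data. Their efficient randomized algorithm uses $O(k\log^6T)$ centers and has a constant factor plus a data-dependent term.

For metric clustering problems, Fotakis, Piliouras and Skoulakis [10] and Hebbar, Ge, Kumar and Panigrahi [15] learn a fractional solution and round it. In the $k$-median model of [15], the deterministic factor with $k$ centers is $\Theta(k)$. None of these papers determines what a deterministic learner gains from additional centers.

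The closest work on replacing a random clustering by a fixed one is by Harris, Li, Pensyl, Srinivasan and Trinh [13]. In general metrics they show, for example, that $3k$ centers match every expected distance within a factor 3. Our factor-2 construction is a Euclidean version of the greedy filtering used in [19, 13].

Our finer construction uses $\varepsilon$-nets [14] with a margin. Alon, Hanneke, Moran and Waknine [1] prove dimension-free bounds for such nets, and use them to round fractional covers by Hamming balls at logarithmic cost. Lemma 1 is a statement of this type. We prove it by perceptron compression (see [12]) because we need a deterministic algorithm. The classical logarithmic lower bounds for nets [17, 21] restrict the net to given points, whereas our learner may place centers anywhere.

The weight update combines Winnow-style reweighting [20, 7, 5] with Fixed-Share [16]. Approximating a center by a combination of a few data points is standard [2], and [15] also uses a changing comparator built from past points. The geometry in our lower bounds is in the spirit of the short code [3]. The proof of Lemma 6 follows the entropy method of Kozma and Samotij [18].

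## 2 The optimal online approximation factor

We scale the data to lie in the ball $\mathbb B\subset\mathbb R^d$ of diameter 1 about the origin. In round $t$ the learner announces a set $M_t$ of at most $m$ centers, then sees $x_t\in\mathbb B$ and pays $\delta_t=\delta(x_t,M_t)$. Let $L_I=\sum_{t\in I}\delta_t$. We write $L_T$ and $OPT_T$ when $I=[1,T]$. Logarithms are natural unless a base is shown.

**Definition 1.** *The **optimal factor** $b(k,m)$ is the infimum of all $b$ with the following property. For every $d$, some deterministic learner with $m$ centers satisfies $L_T\le b\cdot OPT_T+o(T)$, uniformly over streams in $\mathbb B$.*

**Theorem 1.** *Let $m\ge k\ge1$.*

*(a) We have*
$$\max\Big\{1,\ \frac14\cdot\frac{m+1}{m+1-k}\Big\}\le b(k,m)\le 2\cdot\frac{m+1}{m+1-k}.$$

*(b) Let $\varepsilon\in(0,1)$ and $j=\lceil\log_2(6/\varepsilon)\rceil$. If $k$ is large enough in terms of $\varepsilon$, then*
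$$b(k,m)\ge2-\varepsilon\quad\text{for all }m\le\frac{k\log k}{(\log\log k)^{2j+2}}.$$

*(c) If $m\ge2k$, then $b(k,m)\le1+O\big(\sqrt{k\log(2m)/m}\big)$.*

*(d) If $k$ is large enough and $m\le k\,2^{\frac12\sqrt{\log_2k}}$, then $b(k,m)\ge1+\Omega\big(\sqrt{k/m}\big)$.*

Parts (a)–(c) locate the threshold.

**Corollary 1.** *Let $k\to\infty$. If $m/k\to\infty$ and $m\le k(\log k)^{1-\zeta}$ for a fixed $\zeta>0$, then $b(k,m)\to2$. If $m/(k\log k)\to\infty$, then $b(k,m)\to1$.*

Section 4 proves the upper bounds, with additive terms independent of $d$. Section 5 proves the lower bounds. These also apply to randomized learners when the adversary sees $M_t$ before choosing $x_t$.

## 3 Aggregating the experts' centers

### 3.1 Preliminaries

An *expert* $i$ proposes a single center $c_t^i\in\mathbb B$ at the start of round $t$. A clustering algorithm with $k$ centers is treated as $k$ experts. Experts may join over time: those available in round $t$ are $1,\dots,n_t$, where $n_t$ is nondecreasing. We write $u_+=\max\{u,0\}$.

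The next definition plays the role that realizability plays in [6]. It asks that a random expert have only a small advantage over the learner, wherever the next point falls.

**Definition 2.** *Let $\mu$ be a finitely supported distribution on $\mathbb B$. A nonempty finite set $M\subset\mathbb B$ is a **$(\kappa,\alpha)$-net** for $\mu$ if, for all $x\in\mathbb B$,*
$$\mathbb E_{c\sim\mu}\big(\delta(x,M)-\kappa\|x-c\|^2\big)_+\le\alpha\,\delta(x,M).$$

We will use the variance inequality. For points $y_i$, weights $\omega_i>0$ and any $c$,
$$\sum_i\omega_i\|y_i-c\|^2\ \ge\ \frac{\sum_{i<i'}\omega_i\omega_{i'}\|y_i-y_{i'}\|^2}{\sum_i\omega_i}.\tag{1}$$
Equality holds at the weighted mean, which minimizes the left side. In particular, if a ball of radius $R$ contains $l$ points at pairwise squared distance at least $2u$, then
$$R^2\ge u\,(1-1/l).\tag{2}$$

### 3.2 Algorithms

**Algorithm 1** (parameters $\kappa\ge1$, $\alpha\in(0,1)$, $\eta\in(0,1]$). In round $t=1,2,\dots$:

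1. Receive $c_t^1,\dots,c_t^{n_t}$. Set $\tilde p_t(i)=0$ for each new expert.
2. Set $p_t(i)=(1-\frac1t)\,\tilde p_t(i)+\frac1{t\,n_t}$.
3. Announce a $(\kappa,\alpha)$-net $M_t$ for the distribution that puts mass $p_t(i)$ on $c_t^i$.
4. See $x_t$ and compute the rewards $g_t(i)=\big(\delta_t-\kappa\|x_t-c_t^i\|^2\big)_+$.
5. Set $\tilde p_{t+1}(i)\propto p_t(i)\,(1+\eta g_t(i))$, normalized to sum to 1.

To compete with $OPT_I$ we supply our own experts. Fix $\gamma\in(0,1/2]$ and let $s=\lceil\gamma^{-1}\log(8/\gamma^2)\rceil$. There is one **averaging expert** for each sequence of past times $t_0<\dots<t_l$ with $0\le l\le s$. It proposes the point obtained by starting from $y=x_{t_0}$ and applying
$$y\leftarrow y+\gamma(x_{t_i}-y)\qquad\text{for } i=1,\dots,l.$$
One further expert proposes the origin. Thus $n_t\le t^{s+1}$.

**Running time analysis.** We count arithmetic operations. Steps other than 3 take $O(dn_t)$ operations. For $\kappa=1+\varepsilon$ and $\alpha\le\varepsilon$, Theorem 2(b) below performs Step 3 in $d\,(2n_t/\alpha)^{O(1/\varepsilon^2)}$ operations. We make no efficiency claim for the smaller nets of Theorem 2(a).

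## 4 Performance guarantees

We first compare Algorithm 1 with arbitrary experts, and then with the optimal clustering. The proofs of Lemmas 1, 4 and 6 are in the appendix. We have not tuned the constants.

### 4.1 Regret bounds

We begin by showing that small nets exist.

**Lemma 1.** *Let $\mu$ be a distribution on $n$ points of $\mathbb R^d$, and let $\beta,\theta\in(0,1]$. There is a set $M$ of at most*
$$N=O\Big(\frac{1}{\beta\theta^2}\log\frac2{\beta\theta}\Big)$$
*of these points such that $\delta(x,M)\le(1+\theta)R^2$ whenever the closed ball of radius $R$ about $x$ has mass at least $\beta$. It can be found deterministically in $d\,(n+N)^{O(1/\theta^2)}$ operations.*

**Theorem 2.** *Let $\mu$ be a distribution on $n$ points of $\mathbb B$, and let $\alpha\in(0,1)$.*

*(a) There is a $(2,\alpha)$-net with at most $1/\alpha$ points.*

*(b) For $\alpha\le\varepsilon\le1$, there is a $(1+\varepsilon,\alpha)$-net with $O\big(\frac1{\alpha\varepsilon}\log\frac2\alpha\big)$ points. It can be found deterministically in $d\,(2n/\alpha)^{O(1/\varepsilon^2)}$ operations.*

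*Proof.* (a) Call $(x,u)\in\mathbb R^d\times(0,\infty)$ *heavy* if the function $f_{x,u}(c)=(1-2\|x-c\|^2/u)_+$ has $\mu$-mean at least $\alpha$. Start with $M$ equal to the set of atoms of mass at least $\alpha$. While some heavy pair has $u\le\delta(x,M)$, choose one with smallest $u$ and add $x$ to $M$.

The minimum is attained. Indeed, for all sufficiently small $u$, the function $f_{x,u}$ is positive on at most one atom. For a heavy pair this atom would be in $M$, contradicting $u\le\delta(x,M)$. So $u$ is bounded away from zero. The constraints are closed and force $x$ to be within $\sqrt u$ of $\mathbb B$, so compactness applies.

The chosen pairs $(y_i,u_i)$ satisfy $u_1\le u_2\le\cdots$, and for $i<i'$,
$$\|y_i-y_{i'}\|^2\ge u_{i'}\ge(u_i+u_{i'})/2 .$$
Fix $c$, and suppose that $l\ge1$ of the functions $f_{y_i,u_i}$ are positive at $c$. Applying (1) to these indices with $\omega_i=1/u_i$ gives $\sum_i\|y_i-c\|^2/u_i\ge(l-1)/2$. Hence the functions sum to at most 1 at $c$.

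They also vanish on the initial atoms. Together with the indicators of those atoms, they form $|M|$ functions, each of mean at least $\alpha$, whose sum is at most 1 everywhere. So the process stops with $|M|\le1/\alpha$. The set $M$ is nonempty because heavy pairs exist for large $u$.

At the end, no pair with $u\le\delta(x,M)$ is heavy. Project $M$ onto $\mathbb B$, which does not increase $\delta(x,M)$ for $x\in\mathbb B$. Taking $u=\delta(x,M)$, when it is positive, gives the net property.

(b) Let $\theta_i=2^i\varepsilon$ for $i=0,\dots,i^*$, where $1/2<\theta_{i^*}\le1$, and let $\beta_i=\alpha2^{-i/2}/(8\theta_i)$. Take $M$ to be the union of the sets given by Lemma 1 for the pairs $(\beta_i,\theta_i)$. The size and time bounds follow from
$$\frac1{\beta_i\theta_i^2}=\frac{8\cdot2^{-i/2}}{\alpha\varepsilon},\qquad \frac2{\beta_i\theta_i}\le\frac{16}{\alpha^2}.$$

Fix $x$ with $u=\delta(x,M)>0$. Let $S_i$ be the set of atoms $c$ with $(1+\theta_i)\|x-c\|^2<u$. Then $\mu(S_i)<\beta_i$, since otherwise the smallest ball about $x$ containing $S_i$ would contradict Lemma 1.

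The function $(1-(1+\varepsilon)\|x-c\|^2/u)_+$ vanishes on atoms outside $S_0$. It is at most $2\theta_i$ on $S_i\setminus S_{i+1}$ for $i<i^*$, and at most $1<2\theta_{i^*}$ on $S_{i^*}$. Its mean is therefore at most $\sum_i2\theta_i\beta_i<\alpha$. □

The algorithm competes with any $k$ experts taken together, even if they come from different clustering algorithms and change over time.

**Theorem 3.** *Let $I\subseteq[1,T]$ be an interval. Consider $k$ sequences of available experts $(i_{t,1})_{t\in I},\dots,(i_{t,k})_{t\in I}$, with $S$ switches in total. Let $C_t$ be the set of centers they propose in round $t$. Then Algorithm 1 satisfies*
$$\big(1-(1+\eta)k\alpha\big)L_I\le\kappa\sum_{t\in I}\delta(x_t,C_t)+\frac2\eta(k+S)\log(Tn_T).$$

*Proof.* By the net property, the normalizer in Step 5 is at most $1+\eta\alpha\delta_t\le e^{\eta\alpha\delta_t}$. Since $g_t(i)\in[0,1]$, we have $1+\eta g_t(i)\ge(1+\eta)^{g_t(i)}$. So for an interval $J=[t_1,t_2]\subseteq I$ and an expert $i$ available at $t_1$,
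$$1\ge\tilde p_{t_2+1}(i)\ge\frac1{t_1n_{t_1}}\cdot\frac{t_1}{t_2}\cdot(1+\eta)^{\sum_{t\in J}g_t(i)}\,e^{-\eta\alpha L_J}.$$
Here $t_1/t_2$ is the product of the factors $1-1/t$ from Step 2. Using $\log(1+\eta)\ge\eta/(1+\eta)$, we get
$$\sum_{t\in J}g_t(i)\le(1+\eta)\alpha L_J+\frac2\eta\log(Tn_T).\tag{3}$$
The definition of the rewards gives
$$\delta_t\le\kappa\,\delta(x_t,C_t)+\sum_{l=1}^kg_t(i_{t,l}).$$
Sum this over $I$, and apply (3) to each of the $k+S$ constant pieces of the sequences. □

For $\varepsilon\in(0,1]$ we will use the parameters
$$\kappa=1+\varepsilon/4,\qquad\alpha=\varepsilon/(16k),\qquad\eta=1.\tag{4}$$
With these, Theorems 2(b) and 3 answer the aggregation question of [6].

**Corollary 2.** *Given $n$ clustering algorithms, each proposing $k$ centers in $\mathbb B$, Algorithm 1 announces $O(k\varepsilon^{-2}\log(2k/\varepsilon))$ of their centers in each round. On any interval $I\subseteq[1,T]$, let $L^*$ be the loss of any sequence of these algorithms with $S$ switches. Then*
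$$L_I\le(1+\varepsilon)L^*+O\big(k(S+1)\log(nkT)\big).$$

### 4.2 Approximation guarantees

The averaging experts can imitate any fixed center with few switches.

**Lemma 2.** *Let $K=(s+1)(1+\log_2(T/\gamma^2))$. For every $c\in\mathbb B$ and interval $I\subseteq[1,T]$, there is a sequence of available averaging experts, with at most $K$ switches, whose centers $y_t$ satisfy*
$$\|x_t-y_t\|^2\le\frac{\|x_t-c\|^2}{1-\gamma}+\frac1T$$
*in all but at most $K$ rounds of $I$.*

*Proof.* Start with $y$ at the origin, and call a round a *miss* if the inequality fails. Change $y$ only after a miss. Group the misses into consecutive blocks of $s+1$. After the first miss of a block, set $y\leftarrow x_t$. After each of the other $s$, set $y\leftarrow y+\gamma(x_t-y)$. Then $y$ is always the center of an available expert.

Let $u=\|y-c\|^2$ just before the first miss $x$ of a block. Since $\|x-c\|\le(1-\gamma/2)\|x-y\|$, the triangle inequality gives $\|x-y\|^2\le4u/\gamma^2$. Thus $u>\gamma^2/(4T)$, and after the reset $\|y-c\|^2\le4u/\gamma^2$.

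At each later miss $x$, the new point $y'$ satisfies
$$\|y'-c\|^2=(1-\gamma)\|y-c\|^2+\gamma\|x-c\|^2-\gamma(1-\gamma)\|x-y\|^2\le(1-\gamma)\|y-c\|^2 .$$
By the choice of $s$, a complete block ends with $\|y-c\|^2\le u/2$. Initially $u\le1/4$, so at most $1+\log_2(T/\gamma^2)$ blocks begin. □

**Theorem 4.** *For every $\varepsilon\in(0,1]$ there is a deterministic learner with $O(k\varepsilon^{-2}\log(2k/\varepsilon))$ centers such that, for every stream, every $T$ and every interval $I\subseteq[1,T]$,*
$$L_I\le(1+\varepsilon)\,OPT_I+O_\varepsilon\big(k\log^2(2T)\big).$$
*Round $t$ takes $d\,(2tk)^{O(\varepsilon^{-3}\log(2/\varepsilon))}$ operations.*

*Proof.* Run Algorithm 1 with the averaging experts. Apply Lemma 2 to each optimal center for $I$; these may be taken in $\mathbb B$. The resulting $k$ sequences have at most $kK$ switches, and their joint loss is at most $OPT_I/(1-\gamma)+kK+1$. Since $n_T\le T^{s+1}$, Theorem 3 gives
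$$\big(1-(1+\eta)k\alpha\big)L_I\le\frac{\kappa\,OPT_I}{1-\gamma}+\kappa(kK+1)+\frac2\eta k(K+1)(s+2)\log T.\tag{5}$$
Use the parameters (4), the nets of Theorem 2(b), and $\gamma=\varepsilon/8$. The factor is $(1+\varepsilon/4)/(1-\varepsilon/8)^2\le1+\varepsilon$. The time bound follows from $n_t\le t^{s+1}$. □

*Proof of the upper bounds in Theorem 1.* For (a), use (5) with the nets of Theorem 2(a). They have at most $m$ points whenever $\alpha>1/(m+1)$. Let $\alpha\downarrow1/(m+1)$ and $\eta,\gamma\downarrow0$.

For (c), let $\varepsilon$ be a sufficiently large constant times $\sqrt{k\log(2m)/m}$. If $\varepsilon\le1$, the learner of Theorem 4 uses at most $m$ centers. Otherwise (a) gives $b(k,m)\le4\le1+3\varepsilon$. □

## 5 Lower bounds

### 5.1 Traps

Each lower bound comes from a random clustering that no small fixed set of centers can imitate.

**Definition 3.** *Let $X\subset\mathbb R^d$ be bounded. Let $C$ be a random set of at most $k$ centers taking finitely many values, and put $h(x)=\mathbb E\,\delta(x,C)$. The pair $(X,C)$ is a **$(k,m,\lambda)$-trap** if $\inf_Xh>0$ and, for every $M\subset\mathbb R^d$ with $|M|\le m$, some $x\in X$ has $\delta(x,M)\ge\lambda h(x)$.*

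**Lemma 3.** *If a $(k_0,m_0,\lambda)$-trap exists, then $b(k,m)\ge\lambda$ whenever $k\ge k_0$ and $m\le\lfloor k/k_0\rfloor m_0$.*

*Proof.* Take $\lfloor k/k_0\rfloor$ translates of $X$, so far apart that no point is within squared distance $\lambda\sup_Xh$ of two of them. The union of the corresponding translates of $C$ has at most $k$ centers. Rescale so that the translates of $X$ lie in $\mathbb B$.

In each round, some translate has at most $m_0$ announced centers within that distance. The adversary chooses $x_t$ in it with $\delta_t\ge\lambda h(x_t)$. Then
$$L_T\ge\lambda\sum_th(x_t)\ge\lambda\,OPT_T,\qquad L_T=\Omega(T).$$
This rules out every factor below $\lambda$. □

*Proof of the lower bounds in Theorem 1(a).* The unit sphere of $\mathbb R^{m+1}$ with $C=\{0\}$ is a trap with $\lambda=1$: choose $x$ orthogonal to $M$.

Next let $X$ be the standard basis of $\mathbb R^{m+1}$, and let $C$ be a uniformly random $k$-subset. Then $h=2(m+1-k)/(m+1)$. Two basis vectors share a nearest center in $M$, so one of them has $\delta(x,M)\ge1/2$. □

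### 5.2 A space in which balls reduce to lines

For the remaining bounds we must control centers placed anywhere in $\mathbb R^d$. We construct a point set in which any ball of the relevant radius covers little more than a few lines of a finite geometry.

Fix positive integers $j,\nu,q$, and put
$$w=2^{-j},\qquad D=2^\nu-1,\qquad Q=2^q .$$
Let $V=\mathbb F_2^\nu$, and let $U$ be the space of symmetric $j$-linear forms $V^j\to\mathbb F_2$. Its dimension $r$ satisfies $\nu\le r\le\nu^j$. Throughout, $z$ is uniform in $V^j$.

A form is *pure* if it equals $u^{\otimes j}(z)=u(z_1)\cdots u(z_j)$ for a nonzero linear form $u$. There are $D$ pure forms, and each is nonzero with probability $w$.

**Lemma 4.** *Every nonzero $F\in U$ has $\Pr[F(z)\ne0]\ge w$. If $F,F'\in U$ are linearly independent, then $\Pr[F(z)\ne0\text{ or }F'(z)\ne0]\ge(2-w)w$.*

Let $\Omega=U^q$, so $|\Omega|=Q^r$. The *rank* of $A\in\Omega$ is the dimension of the span of its $q$ components. For $v\in\mathbb F_2^q$, write $v\otimes F=(v_1F,\dots,v_qF)$. The elements of rank one are those with $v\ne0$ and $F\ne0$.

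A *line in direction* $F\ne0$ is a set $\{A+v\otimes F:v\in\mathbb F_2^q\}$, and it is *pure* if $F$ is pure. A line has $Q$ points, and distinct lines share at most one point. Each direction partitions $\Omega$ into
$$\Lambda=Q^{r-1}$$
lines.

We embed $\Omega$ in the Euclidean space of real functions on $V^j\times\mathbb F_2^q$, with inner product $\mathbb E_z\sum_yf(z,y)f'(z,y)$, by
$$\phi_A(z,y)=\mathbf 1[A(z)=y].$$
These are unit vectors, and $\|\phi_A-\phi_B\|^2=2\Pr[A(z)\ne B(z)]$. By Lemma 4, this is at least $2w$ if $A\ne B$, and at least $2(2-w)w$ if $A-B$ has rank at least two. We identify $A$ with $\phi_A$.

The pure line $\ell$ through $A$ in direction $F$ is given the center
$$c_\ell(z,y)=\mathbf 1[F(z)=0]\,\phi_A(z,y).$$
This does not depend on the choice of $A\in\ell$. Its squared distance is exactly $w$ to points of $\ell$, and lies in $[w,2]$ for all points of $\Omega$. The next lemma shows that almost doubling the squared radius gains little.

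**Lemma 5.** *Let $J=4/w$. The points of $\Omega$ in any closed ball of squared radius $(2-\frac32w)w$ can be covered by $J^2$ lines and $J^2$ further sets, each of size at most $2^r$.*

*Proof.* By (2) with $u=(2-w)w$, the ball contains at most $J-2$ points whose pairwise differences have rank at least two. Take a maximal such set. Every other point of the ball has the form $A+v\otimes F$, with $A$ in this set and $v,F$ nonzero.

Fix $A$. Among the pairs $(v,F)$ that occur, take a maximal family with distinct $v$'s and distinct $F$'s. Two distinct nonzero vectors over $\mathbb F_2$ are independent, so the corresponding points differ pairwise by rank two. The family therefore has at most $J-2$ members.

Every pair that occurs shares its $F$ or its $v$ with a member. So these points lie in at most $J-2$ lines through $A$ and at most $J-2$ sets of the form $A+v\otimes U$. Add the singleton $\{A\}$ and take the union over $A$. □

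### 5.3 The factor 2

All of $\Omega$ is covered by the $\Lambda$ lines in one direction. We pass to a subset that a random clustering serves with far fewer lines, but that still takes more than $\Lambda/2$ lines to cover.

**Lemma 6.** *Suppose $D\ge128$, $p\in(0,1)$ and $Q\ge(2/p)^{10D}$. Mark each pure line independently with probability $p$. Let $X$ be the set of points that lie on at least $D/4$ marked lines. For every fixed $G\subseteq\Omega$ with $|G|\ge|\Omega|/2$,*
$$\Pr\Big[\,|X\cap G|\le|\Omega|/\sqrt Q\,\Big]\le\exp(-pD\Lambda/512).$$

*Proof of Theorem 1(b).* Fix $j$ as in the theorem, and let $\nu$ be large in terms of $j$. Set
$$p=1024\,r/D,\qquad q=10D\nu .$$
Since $r\le\nu^j$, we have $p\to0$ as $\nu\to\infty$, and Lemma 6 applies.

*Choosing the marking.* There are at most $2^r\Lambda$ lines in all directions. So the number of families of $\Lambda/2$ lines is at most $(2^{r+1}e)^{\Lambda/2}\le e^{r\Lambda}$. Each family leaves at least half of $\Omega$ uncovered, and Lemma 6 gives failure probability at most $e^{-2r\Lambda}$ for the uncovered set. By a union bound and Markov's inequality, some marking has both of the following properties:

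- at most $2pD\Lambda$ lines are marked;
- every family of at most $\Lambda/2$ lines misses more than $|\Omega|/\sqrt Q$ points of $X$.

Fix such a marking.

*The learner's centers.* Let $m_0=\Lambda/(2J^2)$ and $|M|\le m_0$. Apply Lemma 5 to the balls about the points of $M$. Their points are covered by at most $\Lambda/2$ lines and at most $2^r\Lambda\le|\Omega|/\sqrt Q$ further points. Hence some $x\in X$ has
$$\delta(x,M)>(2-\tfrac32w)\,w .$$

*The random clustering.* Let $C$ consist of the centers of $k_0=\lceil16jp\Lambda\rceil$ marked lines, drawn independently and uniformly. Each draw contains a given $x\in X$ with probability at least
$$\frac{D/4}{2pD\Lambda}=\frac1{8p\Lambda}.$$
So all draws miss $x$ with probability at most $e^{-2j}\le w^2$, and $w\le h(x)\le w+2w^2$. We have a $(k_0,m_0,\lambda)$-trap with
$$\lambda=\frac{2-\frac32w}{1+2w}\ge2-6w\ge2-\varepsilon,\qquad\frac{m_0}{k_0}=\Omega_j\Big(\frac{2^\nu}{\nu^j}\Big).$$

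*Choosing $\nu$.* Given a large $k$, take the largest $\nu$ with $10\nu^{j+1}2^\nu\le\log_2k$. Then $k_0\le|\Omega|=2^{qr}\le k$. Also $\nu=O(\log\log k)$, and maximality gives $2^\nu=\Omega_j(\log k/\nu^{j+1})$. Therefore
$$\lfloor k/k_0\rfloor\,m_0=\Omega_j\Big(\frac{k\log k}{(\log\log k)^{2j+1}}\Big),$$
and Lemma 3 completes the proof. □

Only a few experts are needed to cause this difficulty. Since $|X|\le k$, Hoeffding's inequality lets us replace $C$ by a uniform choice among $O_j(\log k)$ samples of it, increasing $h$ by at most $w^2$. Against these fixed experts, a learner seeking a factor below 2 can save only a power of $\log\log k$ over announcing every center of every expert.

### 5.4 The rate of approach to 1

Here the adversary perturbs a point of $\Omega$ in a direction that helps the random clustering and is orthogonal to the learner's nearby centers.

*Proof of Theorem 1(d).* Take $j=1$, $\nu\ge3$ and $q=2\nu$. Then $w=1/2$, $r=\nu$, and all $D$ directions are pure. Put
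$$k_0=2\Lambda,\qquad m_0=\frac{D\Lambda}{1024},\qquad a=\frac1{16\sqrt D}.$$
Let $C$ consist of the centers of all lines in two independent uniform directions. Let $X$ be the set of vectors within distance $1/16$ of $\Omega$. Then $\inf_Xh>0$. Fix $M$ with $|M|\le m_0$.

Call a center *near* $A\in\Omega$ if its squared distance to $A$ is at most $5/8$. By Lemma 5, each center is near at most $128Q$ points. So on average a point has at most $D/8$ near centers, and at least three quarters of the points have at most $D/2$.

By (2) with $u=1/2$, a ball of squared radius $\frac12-\frac a8$ contains at most $4/a=64\sqrt D$ points. These balls about $M$ cover at most a fraction $D^{3/2}/(16Q)\le1/16$ of $\Omega$. We can therefore fix $A$ with at most $D/2$ near centers and $\delta(\phi_A,M)>\frac12-\frac a8$.

For each direction $F$, let $e_F(z,y)=(-1)^{F(z)}\phi_A(z,y)$. These $D$ vectors are orthonormal and orthogonal to $\phi_A$. The line through $A$ in direction $F$ has center $(\phi_A+e_F)/2$.

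Consider the polytope of vectors $g=\sum_Fg_Fe_F$ that satisfy $|g_F|\le a$ for all $F$ and are orthogonal to all near centers. It is defined by at most $D/2$ equations, so a vertex has at least $D/2$ coordinates equal to $\pm a$. Choose a vertex, and negate it if necessary so that its mean coordinate $\bar g$ is nonnegative. Then $\|g\|\le1/16$. Put
$$x=\phi_A+g\in X,\qquad B=\tfrac12+\|g\|^2 .$$

A near center $y$ has $\|x-y\|^2=\|\phi_A-y\|^2+\|g\|^2\ge B-a/8$. Any other center has $\|x-y\|^2\ge(\sqrt{5/8}-1/16)^2>B$. Thus $\delta(x,M)\ge B-a/8$.

On the other hand, $\|x-(\phi_A+e_F)/2\|^2=B-g_F$. For independent uniform $F,F'$,
$$\mathbb E\max\{g_F,g_{F'}\}=\bar g+\tfrac12\mathbb E|g_F-g_{F'}|\ge\bar g+\tfrac12\mathbb E|g_F-\bar g|\ge\tfrac12\mathbb E|g_F|\ge\frac a4 .$$
So $h(x)\le B-a/4$. Since $B\le1$, we have a $(k_0,m_0,1+a/8)$-trap.

Given $k$ and $m$, take the least $\nu$ with $D\ge4096\,m/k$. Then $\nu\le14+\log_2(m/k)$, so $k_0\le2^{2\nu^2}\le k$ in the stated range. Also $\lfloor k/k_0\rfloor m_0\ge kD/4096\ge m$, and $a=\Omega(\sqrt{k/m})$. Apply Lemma 3. □

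## 6 Conclusions and future work

Clustering experts can be aggregated deterministically, with no information about the next point and an arbitrarily small loss in the approximation factor. For every fixed factor strictly between 1 and 2, the price is $k(\log k)^{1+o(1)}$ centers.

Two gaps remain in the bounds. The threshold is located only up to a power of $\log\log k$. The factors $\log k$ and $\varepsilon^{-2}$ in Theorem 4 are each essentially necessary, but we have not shown that their product is. Our algorithm also stores the stream, and the degree of its running time grows as $\varepsilon$ shrinks. A fully polynomial algorithm with bounded memory would be of practical interest.

## Appendix

### A Proof of Lemma 1

Let $P$ be the support of $\mu$, let $H=\lceil4000/\theta^2\rceil$, and let $N>H$. We choose a list $y=(y_1,\dots,y_N)\in P^N$ and let $M$ be its set of entries. The indices $1,\dots,N$ are called *slots*.

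A *code* consists of:

- an anchor $a\in P$ and a slot $i_0$;
- an integer $b$ with $0\le b\le\log_2(12/\theta)$;
- a list of at most $H$ items, each a point of $P$ or a slot.

Its *weight* is $\mu(a)$ times the product of the masses of its listed points. The total weight of all codes is at most $(N+1)^{H+3}$.

Given $y$, a code defines the scale $\sigma=2^b\|a-y_{i_0}\|$ and
$$\psi(c)=\Big(1,\ \frac{c-a}\sigma,\ \frac{\|c-a\|^2}{\sigma^2}\Big),\qquad v=\sum_{\text{listed points }c}\psi(c)-\sum_{\text{listed slots }i}\psi(y_i).$$
Its *range* is $\{c\in P:\|c-a\|<\sigma,\ \langle v,\psi(c)\rangle\ge0\}$, taken to be empty if $\sigma=0$. The code is *bad* if its range has mass at least $\beta/2$ and is disjoint from $M$. Let $Z(y)$ be the total weight of the bad codes.

**If $M$ fails, then $Z(y)\ge(\beta/2)^{H+1}$.** Suppose that $P_x=\{c\in P:\|c-x\|\le R\}$ has mass at least $\beta$, but $\delta(x,M)>(1+\theta)R^2$. We generate a bad code at random.

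Draw $a$ from $\mu$ conditioned on $P_x$. Let $i_0$ be the first slot whose entry is nearest to $a$. Then
$$\|a-y_{i_0}\|>(\sqrt{1+\theta}-1)R\ge\theta R/3 .$$
Let $b\ge0$ be least with $\sigma>2R$. If $b\ge1$, then $\sigma\le4R$ and so $2^b\le12/\theta$. Every point of $P_x$ is at distance less than $\sigma$ from $a$. Starting with an empty list, repeat the following.

1. If the range contains some $y_i$, append the first such slot.
2. Otherwise, if the part of $P_x$ outside the range has mass more than $\beta/2$, append a point drawn from $\mu$ conditioned on that part.
3. Otherwise stop. The code is now bad.

If $b=0$, the process stops immediately. If $b\ge1$, it is a run of the perceptron algorithm. Put
$$v^*=\big((1+\theta/2)R^2-\|x-a\|^2,\ \ 2\sigma(x-a),\ \ -\sigma^2\big).$$
Then $\|v^*\|\le18R^2$ and $\langle v^*,\psi(c)\rangle=(1+\theta/2)R^2-\|x-c\|^2$. Each appended item therefore increases $\langle v,v^*\rangle$ by at least $\theta R^2/2$. It increases $\|v\|^2$ by at most 3, because the cross term is nonpositive and $\|\psi\|^2\le3$ within distance $\sigma$ of $a$. After $l$ items,
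$$l\theta R^2/2\le18R^2\sqrt{3l},$$
so $l\le H$.

The process thus always outputs a bad code. It outputs any given code with probability at most $(2/\beta)^{H+1}$ times that code's weight. This proves the claim.

**Choosing $y$.** Draw the $y_i$ independently from $\mu$. A code's range depends on at most $H+1$ slots. Conditioning on those slots gives
$$\mathbb EZ\le(N+1)^{H+3}(1-\beta/2)^{N-H-1}.$$
This is less than $(\beta/2)^{H+1}$ when $N$ is a sufficiently large constant times $(H/\beta)\log(2H/\beta)$.

Now fix the slots one at a time, never increasing the conditional expectation of $Z$. To compute this expectation, enumerate the codes and the values of the unfixed slots to which each code refers. This determines the range. Check that it avoids all entries assigned so far; each remaining slot avoids it independently with probability $1-\mu(\text{range})$. The total time is $d\,(n+N)^{O(H)}$. The final list has $Z(y)<(\beta/2)^{H+1}$, so $M$ does not fail. □

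### B Proof of Lemma 4

We use induction on $j$. For $j=1$ the two probabilities are $1/2$ and $3/4$. Let $j\ge2$. Fixing the first argument $z_1$ of a form in $U$ gives a symmetric $(j-1)$-linear form, its *restriction*. For a nonzero form, the values of $z_1$ with zero restriction form a proper subspace of $V$. This proves the first claim.

For the second, let $F_1,F_2,F_3$ be the nonzero elements of the span of $F$ and $F'$. Let $K_1,K_2,K_3$ be the corresponding subspaces, ordered so that their densities satisfy $a_1\ge a_2\ge a_3$. Any two of them have the same intersection $K_0$, of density $a_0\ge a_1a_2$.

If $K_i$ is a hyperplane $\ker u$, then by symmetry $F_i$ vanishes whenever any argument lies in $\ker u$. Multilinearity then forces $F_i=u^{\otimes j}$. It follows that $a_0\le1/4$, since otherwise $K_1=K_2$ would be a hyperplane and $F_1=F_2$.

The union of the three subspaces has density $a_1+a_2+a_3-2a_0$. We claim that this is at most $3/4$. This is clear if $a_1\le1/4$. If $a_1=1/2$, the density is at most $1/2+a_3$, so it suffices to show $a_3\le1/4$. The only case to check is $a_2=1/2$. Then $F_1=u_1^{\otimes j}$ and $F_2=u_2^{\otimes j}$ with $u_1\ne u_2$. The restriction of $F_3$ is
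$$u_1(z_1)\,u_1^{\otimes(j-1)}+u_2(z_1)\,u_2^{\otimes(j-1)},$$
which vanishes only if $u_1(z_1)=u_2(z_1)=0$. So $a_3=1/4$.

Thus the restrictions of $F,F'$ are not both zero with probability at least $3/4$, and are independent with probability at least $1/4$. By induction, the required probability is at least
$$\tfrac34\cdot2w+\tfrac14\big((2-2w)\,2w-2w\big)=(2-w)w.\qquad\square$$

### C Proof of Lemma 6

Suppose the event in the lemma has probability $e^{-K}$ with $K<pD\Lambda/512$. Let $Y=(Y_\ell)$ be the indicators of the marked lines, *conditioned on this event*. The relative entropy of $Y$ from the original product distribution is $K$.

Independently of $Y$ and of each other, let $S$ be a uniformly random subset of the pure lines and let $A$ be uniform in $\Omega$. Because of the conditioning,
$$\Pr[A\in X\cap G]\le Q^{-1/2}.\tag{6}$$
Put $\pi_\ell=\Pr[Y_\ell=1\mid S,Y_S]$. We show that, given $S$ and $Y_S$, many lines through $A$ are still fairly likely to be marked, and that their marks are nearly independent. This will contradict (6).

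**Marginals.** Let $\mathrm{kl}$ denote binary relative entropy. The chain rule and superadditivity of relative entropy with respect to a product measure give
$$\mathbb E\sum_{\ell\notin S}\mathrm{kl}(\pi_\ell\,\|\,p)\le K .$$
Call $\ell\notin S$ *low* if $\pi_\ell<p/2$. A low line has $\mathrm{kl}(\pi_\ell\|p)\ge(p-\pi_\ell)^2/(2p)\ge p/8$. So the expected number of low lines is at most $D\Lambda/64$.

Each line contains $A$ with probability $1/\Lambda$. By Markov's inequality, $A$ lies on at least $D/8$ low lines with probability at most $1/8$. By Chebyshev's inequality, fewer than $3D/8$ of its pure lines lie outside $S$ with probability at most $16/D\le1/8$. Hence, with probability at least $1/4$, the point $A$ is in $G$ and at least $D/4$ of its pure lines have $\pi_\ell\ge p/2$.

If the marks on the lines through $A$ were redrawn independently with means $\pi_\ell$, the event $A\in X\cap G$ would therefore have probability at least $\frac14(p/2)^D$.

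**Near independence.** Let $B_A$ be the set of $D$ pure lines through $A$. For a fixed set $S$, let $f_\ell(S)\in[0,1]$ be the conditional entropy of $Y_\ell$ given $Y_S$.

Let $\mathcal I_A$ be the expected relative entropy of the law of $Y_{B_A}$, given $S$ and $Y_S$, from the product of its marginals. By the chain rule, and because conditioning reduces entropy,
$$\mathcal I_A\le\sum_{\ell\in B_A}\mathbb E_S\big[f_\ell(S)-f_\ell\big(S\cup(B_A\setminus\{\ell\})\big)\big].$$

Fix $\ell$. The sets $B_A\setminus\{\ell\}$ for $A\in\ell$ are disjoint, since distinct lines share at most one point. So the indicators $\xi_A=\mathbf 1[B_A\setminus\{\ell\}\subseteq S]$ are independent, with mean $\beta=2^{1-D}$. The set $S\cup(B_A\setminus\{\ell\})$ has the law of $S$ conditioned on $\xi_A=1$. By Cauchy–Schwarz,
$$\sum_{A\in\ell}\mathbb E_S\big[f_\ell(S)-f_\ell\big(S\cup(B_A\setminus\{\ell\})\big)\big]=-\frac1\beta\,\mathrm{Cov}\Big(f_\ell,\sum_{A\in\ell}\xi_A\Big)\le\sqrt{Q/\beta}.$$
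Sum over the $D\Lambda$ pure lines and divide by $|\Omega|=Q\Lambda$ to obtain
$$\mathbb E_A\,\mathcal I_A\le D\sqrt{2^D/Q}\le2^DQ^{-1/2}.$$

By Pinsker's and Jensen's inequalities, redrawing the marks independently changes the probability of $A\in X\cap G$ by at most $2^{D/2}Q^{-1/4}\le(p/2)^{2D}$. Therefore
$$\Pr[A\in X\cap G]\ge\tfrac14(p/2)^D-(p/2)^{2D}>(p/2)^{2D}\ge Q^{-1/2},$$
which contradicts (6). □
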